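# A short convergence proof for a Halpern method for split equality variational inclusions in $p$-uniformly convex, uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jolaoso, Ogbuisi and Mewomo proposed a Halpern method with self-adaptive stepsizes for consistent split equality variational inclusion problems in $p$-uniformly convex, uniformly smooth Banach spaces. We give a short proof of its strong convergence under their hypotheses. The proof consists of one inequality, one weak compactness argument and one product estimate. It needs no preliminary boundedness step and no Maingé-type lemma, and it allows unbounded stepsizes. The published description of the limit needs a correction: the limit is the Bregman projection of the anchor pair onto the solution set. It equals the published pair of separate projections exactly when that pair is a solution.

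*Keywords:* Split equality problem, variational inclusion, Halpern iteration, Bregman distance, Banach spaces.

*2010 MSC:* 47H05, 47H09, 47J25, 65K10.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, let $p\ge2$ and let $\frac1p+\frac1q=1$. When $E$ is smooth, the duality mapping $J_p^E$ sends $x$ to the unique functional satisfying
$$\langle J_p^Ex,x\rangle=\|x\|^p,\qquad \|J_p^Ex\|=\|x\|^{p-1}.$$
An operator $T:E\to2^{E^*}$ is monotone if $\langle \xi-\zeta,x-y\rangle\ge0$ whenever $\xi\in Tx$ and $\zeta\in Ty$. It is maximal monotone if, in addition, it has no proper monotone extension. A variational inclusion problem asks for a zero of such an operator.

Given maximal monotone operators $T_i:E_i\to2^{E_i^*}$ $(i=1,2)$ and bounded linear operators $A:E_1\to E_3$, $B:E_2\to E_3$, the Split Equality Variational Inclusion Problem (SEVIP) asks for a point of
$$\Gamma:=\{(x,y)\in\Gamma_1\times\Gamma_2: Ax=By\},\qquad \Gamma_i:=T_i^{-1}(0).\tag{1.1}$$
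It extends the split inclusion problem of Moudafi [12] and was studied in Hilbert spaces by Guo, He and Chen [5].

Jolaoso, Ogbuisi and Mewomo [8] treated the SEVIP in $p$-uniformly convex, uniformly smooth spaces. Their method combines Halpern's anchoring [6], performed in the dual space as in [9], with a stepsize of the kind used by Zhao [19]. Their Theorem 3.1 asserts strong convergence to $(\Pi_{\Gamma_1}u,\Pi_{\Gamma_2}v)$, where $u,v$ are the anchors and $\Pi$ is the Bregman projection. This pair need not belong to $\Gamma$, and the assertion can then fail (Example 4.1).

The usual proofs of such theorems have four parts:

- (a) an induction showing that the iterates are bounded;
- (b) a linearized recursion, whose error term is controlled by the variational characterization of the projection;
- (c) a proof that a small decrease of the distance to a solution forces a short step;
- (d) Xu's lemma on real sequences [17], together with Maingé's analysis of non-monotone sequences [11].

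This is the plan of [8], and of the general theorem of Aoyama, Kimura and Kohsaka [1, Theorem 4.1]. Shorter presentations move (d) into a lemma of Saejung and Yotkaew [14] or of He and Yang [7]. See [10] for split equality problems in Hilbert spaces, and [2, Lemma 3.1] for a recent lemma of the same kind.

The closest idea to ours is to avoid Maingé's cases by absorbing the residual, divided by the anchoring parameter, into the error term of Xu's lemma. We recall this device from the Hilbert space literature on split problems, for example [15, 18]. That attribution is from memory, and we do not claim the device as new.

In this paper we prove the theorem of [8], with its limit corrected and with no additional hypothesis. The proof uses none of (a)–(d), because of two choices.

First, we do not linearize the anchoring step. Its exact error term compares the distances from the anchor to the iterate and to the nearest solution. Consequently, an iterate at which the desired recursion fails is automatically closer to the anchor than every solution. Such iterates are bounded, and weak compactness shows that there are only finitely many of them. This replaces (a), (b) and (d).

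Second, we measure the distance to the solution after the gradient step. The length of that step then never has to be estimated, which removes (c). This matters because the implication in (c) fails for some stepsizes allowed in [8] (Example 4.2).

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Let $E$ be $p$-uniformly convex and uniformly smooth, and put $J=J_p^E$. We use the following standard facts (see [4]).

- $E$ is reflexive and strictly convex.
- $J$ is a bijection with inverse $J_q^{E^*}$, and it is uniformly continuous on bounded sets.
- If $T$ is maximal monotone and $\lambda>0$, then $T^{-1}(0)$ is closed and convex, and the resolvent $R_{\lambda T}=(J+\lambda T)^{-1}J$ is single-valued and defined on all of $E$.

Since $E^*$ is $q$-uniformly smooth, Xu's inequality [16] gives a constant $\kappa>0$ such that
$$\|Jx-\psi\|^q\le\|x\|^p-q\langle\psi,x\rangle+\kappa\|\psi\|^q\qquad(x\in E,\ \psi\in E^*).\tag{2.1}$$
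This inequality defines the constants in the stepsize rule, so it is needed even to state the theorem.

The Bregman distance is
$$D_p(x,y):=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p.$$
Expanding both sides verifies the three-point identity [3]
$$D_p(x,z)=D_p(x,y)+D_p(y,z)+\langle Jx-Jy,y-z\rangle.\tag{2.2}$$
We also have the familiar bound
$$D_p(x,y)\ge\tau\|x-y\|^p,\qquad \tau:=\kappa^{1-p}/p.\tag{2.3}$$
Indeed, Young's inequality $\frac1p\|y\|^p\ge\langle Jx-\psi,y\rangle-\frac1q\|Jx-\psi\|^q$ and (2.1) give $D_p(x,y)\ge\langle\psi,x-y\rangle-\frac\kappa q\|\psi\|^q$. Now take $\psi=\kappa^{1-p}J(x-y)$.

The function $D_p(x,\cdot)$ is continuous, strictly convex and coercive. Hence it is weakly lower semicontinuous and has a unique minimizer $\Pi_Kx$ on each nonempty closed convex set $K$.

For two such spaces we use the standard product $X=E_1\times E_2$, with $\|(x,y)\|^p=\|x\|^p+\|y\|^p$. It is reflexive. Its duality mapping $J=J_p^{E_1}\times J_p^{E_2}$ is bijective and uniformly continuous on bounded sets. Its Bregman distance, denoted by $D$, is the sum of those of the factors. Thus (2.2), (2.3) with the smaller of the two constants $\tau$, and the definition of $\Pi_K$ all carry over to $X$.

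## 3. Main result

**Theorem 3.1.** *Let $E_1,E_2,E_3$ be $p$-uniformly convex, uniformly smooth real Banach spaces, and let $C_q$ and $Q_q$ be constants for which (2.1) holds in $E_1$ and $E_2$, respectively. Let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. Let $T_i:E_i\to2^{E_i^*}$ $(i=1,2)$ be maximal monotone, and assume that the set $\Gamma$ in (1.1) is nonempty. Fix $\lambda,\epsilon>0$, points $u,x_1\in E_1$ and $v,y_1\in E_2$, and a sequence $\{\alpha_n\}\subset[0,1]$ such that*

*(i) $\lim_{n\to\infty}\alpha_n=0$,*

*(ii) $\sum_{n=1}^\infty\alpha_n=\infty$.*

*Generate $\{(x_n,y_n)\}$ by*
$$\begin{cases}
u_n=R_{\lambda T_1}J_q^{E_1^*}\big(J_p^{E_1}x_n-t_nA^*J_p^{E_3}(Ax_n-By_n)\big),\\
x_{n+1}=J_q^{E_1^*}\big(\alpha_nJ_p^{E_1}u+(1-\alpha_n)J_p^{E_1}u_n\big),\\
v_n=R_{\lambda T_2}J_q^{E_2^*}\big(J_p^{E_2}y_n+t_nB^*J_p^{E_3}(Ax_n-By_n)\big),\\
y_{n+1}=J_q^{E_2^*}\big(\alpha_nJ_p^{E_2}v+(1-\alpha_n)J_p^{E_2}v_n\big).
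\end{cases}\tag{3.1}$$
*Here $t_n\ge0$ is arbitrary if $Ax_n=By_n$, and otherwise*
$$\epsilon<t_n<\Big(\frac{q\|Ax_n-By_n\|^p}{M_n}-\epsilon\Big)^{\frac1{q-1}},\tag{3.2}$$
*where*
$$M_n:=C_q\|A^*J_p^{E_3}(Ax_n-By_n)\|^q+Q_q\|B^*J_p^{E_3}(Ax_n-By_n)\|^q.$$
*Then $\{(x_n,y_n)\}$ converges strongly to $\Pi_\Gamma(u,v)$. This limit equals $(\Pi_{\Gamma_1}u,\Pi_{\Gamma_2}v)$ if and only if $A\Pi_{\Gamma_1}u=B\Pi_{\Gamma_2}v$.*

**Proof.** In $X=E_1\times E_2$ put
$$c=(u,v),\quad z_n=(x_n,y_n),\quad w_n=(u_n,v_n),\quad L(x,y)=Ax-By,\quad g_n=L^*J_p^{E_3}Lz_n.$$
Then (3.1) says that, for a point $a_n\in X$,
$$Ja_n=Jz_n-t_ng_n,\qquad Ja_n-Jw_n\in\lambda(T_1u_n\times T_2v_n),\qquad Jz_{n+1}=\alpha_nJc+(1-\alpha_n)Jw_n.\tag{3.3}$$
The set $\Gamma$ is nonempty, closed and convex, so we may define
$$\bar z=\Pi_\Gamma c,\qquad m=D(c,\bar z),\qquad s_n=D(a_n,\bar z).$$
Since $L\bar z=0$,
$$\langle g_n,z_n-\bar z\rangle=\|Lz_n\|^p.\tag{3.4}$$
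In particular, $M_n>0$ whenever $Lz_n\ne0$.

**STEP 1: One inequality for a full iteration.** We take the three relations in (3.3) in turn.

Apply (2.1) in each factor and add, to get $\|a_n\|^p\le\|z_n\|^p-qt_n\langle g_n,z_n\rangle+t_n^qM_n$. By the definition of $D$, (3.4) and (3.2),
$$s_n\le D(z_n,\bar z)-t_n\Big(\|Lz_n\|^p-\frac{t_n^{q-1}}qM_n\Big)\le D(z_n,\bar z)-\frac{\epsilon^2}qM_n.\tag{3.5}$$
This also holds when $Lz_n=0$, because then $M_n=0$.

Monotonicity of $T_1$ and $T_2$ gives $\langle Ja_n-Jw_n,w_n-\bar z\rangle\ge0$. So, by (2.2),
$$D(w_n,\bar z)\le s_n-D(a_n,w_n).\tag{3.6}$$

Write (2.2) for the triples $(c,z_{n+1},\bar z)$ and $(w_n,z_{n+1},\bar z)$, and add with weights $\alpha_n$ and $1-\alpha_n$. The pairings cancel by (3.3), leaving
$$D(z_{n+1},\bar z)=(1-\alpha_n)\big[D(w_n,\bar z)-D(w_n,z_{n+1})\big]+\alpha_n\big[m-D(c,z_{n+1})\big].\tag{3.7}$$

Combining (3.5) at index $n+1$ with (3.7) and (3.6), we obtain
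$$s_{n+1}+r_n\le(1-\alpha_n)s_n+\alpha_n\big[m-D(c,z_{n+1})\big],\tag{3.8}$$
where
$$r_n:=\frac{\epsilon^2}qM_{n+1}+(1-\alpha_n)\big[D(a_n,w_n)+D(w_n,z_{n+1})\big]\ge0.$$

**STEP 2: For each $\eta>0$ and all sufficiently large $n$,**
$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\eta.\tag{3.9}$$
Suppose that (3.9) fails on an infinite set $N$ of indices. All limits in this step are taken along $N$. For $n\in N$, (3.8) gives
$$0\le r_n<\alpha_n\big[m-\eta-D(c,z_{n+1})\big]\le\alpha_nm.$$
Hence
$$r_n\to0\qquad\text{and}\qquad D(c,z_{n+1})<m-\eta.$$
By (2.3), the points $z_{n+1}$ with $n\in N$ are bounded. After shrinking $N$, we may assume that $z_{n+1}\rightharpoonup\hat z=(\hat x,\hat y)$. Weak lower semicontinuity gives $D(c,\hat z)\le m-\eta$. We show that $\hat z\in\Gamma$, which contradicts the minimality of $m$.

From $r_n\to0$, (i) and (2.3) we get
$$g_{n+1}\to0,\qquad a_n-w_n\to0,\qquad w_n-z_{n+1}\to0.$$
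The first limit and (3.4) give $Lz_{n+1}\to0$, so $L\hat z=0$.

The other two limits show that $a_n$ and $w_n$ are bounded along $N$, that $w_n\rightharpoonup\hat z$, and that $Ja_n-Jw_n\to0$. By (3.3), there are therefore $\xi_n\in T_1u_n$ with $\xi_n\to0$, while $u_n\rightharpoonup\hat x$. For any $x\in E_1$ and $\zeta\in T_1x$,
$$\langle\zeta,x-\hat x\rangle=\lim\,\langle\zeta-\xi_n,x-u_n\rangle\ge0.$$
Thus $0\in T_1\hat x$ by maximality. The same argument gives $0\in T_2\hat y$, so $\hat z\in\Gamma$.

**STEP 3: Conclusion.** Fix $\eta>0$. By (3.9), $s_{n+1}-\eta\le(1-\alpha_n)(s_n-\eta)$ for all $n$ from some $n_0$ on. By (ii),
$$s_{n+1}-\eta\le(s_{n_0}-\eta)\prod_{k=n_0}^n(1-\alpha_k)\to0.$$
As $\eta$ is arbitrary, $s_n\to0$. Now (2.3), (3.7) and (3.6) give
$$\tau\|z_{n+1}-\bar z\|^p\le D(z_{n+1},\bar z)\le s_n+\alpha_nm\to0.$$

Finally, $(\Pi_{\Gamma_1}u,\Pi_{\Gamma_2}v)$ minimizes $D(c,\cdot)$ over $\Gamma_1\times\Gamma_2\supset\Gamma$. It therefore equals $\bar z$ exactly when it lies in $\Gamma$. $\square$

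**Remark 3.2.** The hypotheses are those of [8, Theorem 3.1]. We have omitted two sets $C,Q$ that play no role there, and corrected the misprint $J_p^{E_2^*}$ in the last line of the algorithm. The proof in [8] works with a point of $\Gamma$ and later takes that point to be $(\Pi_{\Gamma_1}u,\Pi_{\Gamma_2}v)$. Theorem 3.1 gives the published conclusion whenever this pair lies in $\Gamma$. In every other case it shows that the published limit is wrong, and supplies the right one.

**Remark 3.3.** As in [8], $\epsilon$ must be small enough for (3.2) to be satisfiable. Put $K=C_q\|A\|^q+Q_q\|B\|^q$. Since $M_n\le K\|Lz_n\|^p$, it suffices that $K(\epsilon+\epsilon^{q-1})<q$.

## 4. Applications and Examples

### 4.1. Applications

Keep the spaces, the operators $A,B$ and the parameters of Theorem 3.1. The subdifferential of a proper, convex, lower semicontinuous function is maximal monotone [13], which gives the following two cases.

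**4.1.1. Split Equality Convex Minimization Problem.** Take $T_i=\partial f_i$ for such functions $f_i$ on $E_i$. Then $R_{\lambda T_i}x$ is the minimizer of $\lambda f_i+D_p(x,\cdot)$. If
$$\Gamma=\{(x,y)\in\operatorname{argmin}f_1\times\operatorname{argmin}f_2:Ax=By\}$$
is nonempty, then (3.1) converges strongly to $\Pi_\Gamma(u,v)$.

**4.1.2. Split Equality Feasibility Problem.** Let $f_1,f_2$ be the indicator functions of nonempty closed convex sets $C\subset E_1$ and $Q\subset E_2$. The resolvents become $\Pi_C$ and $\Pi_Q$. The same conclusion holds, provided that $\Gamma=\{(x,y)\in C\times Q:Ax=By\}$ is nonempty.

### 4.2. Examples

In both examples $p=q=2$, $C_q=Q_q=1$ and $T_1=T_2=0$.

**Example 4.1 (the limit must be corrected).** Let $E_1=E_2=E_3=\mathbb R$, $A=B=I$, $u=1$, $v=-1$ and $x_1=y_1=0$. Any $\epsilon\in(0,\frac12)$ permits the choice $t_n=\frac12$. Then $u_n=v_n=(x_n+y_n)/2$, and induction gives
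$$(x_{n+1},y_{n+1})=(\alpha_n,-\alpha_n)\to(0,0).$$
However, $\Gamma_1=\Gamma_2=\mathbb R$, so $(\Pi_{\Gamma_1}u,\Pi_{\Gamma_2}v)=(1,-1)$.

**Example 4.2 (a small decrease need not mean a short step).** Let $E_1=E_2=E_3=\ell^2$ with orthonormal basis $\{e_k\}$. Let $Ae_k=e_k/k$, $B=0$ and $0<\epsilon<\frac23$. At the point $(e_k,0)$, the rule (3.2) reads $\epsilon<t<2k^2-\epsilon$. The admissible choice $t=2k^2-2\epsilon$ produces the gradient step
$$(e_k,0)\longmapsto\big((2\epsilon k^{-2}-1)e_k,\,0\big).$$
As $k\to\infty$, the residual $\|Ae_k\|$ tends to $0$, and so does the decrease in distance to the solution $(0,0)$. Yet the length of the step tends to $2$.

Admissible gradient steps therefore need not form a strongly relatively nonexpansive sequence, as [1, Theorem 4.1] requires. For the same reason, the passage from (3.22) to (3.26) in [8] tacitly uses a bound on $t_n$ that the stepsize rule does not supply. The proof in Section 3 is unaffected, since it never estimates $a_n-z_n$.
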